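\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Sx}{\Sigma_x}
\newcommand{\Se}{\Sigma_\varepsilon}
\newcommand{\thU}{\widehat\theta_U}
\newcommand{\thM}{\widehat\theta_M}
\newcommand{\mo}{m_{\rm out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning the optimal Tikhonov regularizer\\ uniformly over forward operators}
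\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear inverse problem $y=Ax+\varepsilon$ in Hilbert spaces, the best generalized Tikhonov regularizer does not depend on $A$. Alberti, De Vito, Lassas, Ratti and Santacesaria proved this, and showed that for a fixed problem it can be learned from $m$ signals with excess error $O(m^{-1/2})$. We prove a fast, relative bound that holds simultaneously for all problems obtained from a reference problem by linear processing and additional noise, even if they are chosen after seeing the training set. If the reference has $k$ degrees of freedom and $x$ is sub-Gaussian, the empirical mean and covariance give $1+O(k/m)$ times the optimal error in all these problems. No invertibility or compatibility condition is needed. For Gaussian signals we find the sharp constant: when $1\ll k\ll m$, the minimax ratio is $1+(4+o(1))k/m$, even among nonlinear methods that are retrained for each problem. If $x$ has only $p$ moments, $2<p\le4$, another learned regularizer achieves $1+O(((k+\tau)/m)^{2-4/p})$ with probability $1-e^{-\tau}$, and no affine reconstruction has a better rate.
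\end{abstract}

\section{Introduction}

Solving an ill-posed inverse problem requires prior information on the unknown. Variational methods express it through a penalty \cite{EHN}, which is now often learned from examples \cite{AMOS}. One attraction of learning a penalty, rather than a whole reconstruction map, is that it can be reused. The same training images may serve for many sampling patterns and noise levels, and the sampling pattern itself may be tuned on those images. To justify this practice, one needs a generalization bound that is uniform in the forward operator.

We study this question for the model $y=Ax+\varepsilon$, where $A\colon X\to Y$ is a bounded operator between Hilbert spaces, $x$ has mean $\mu$ and covariance $\Sx$, and the noise has covariance $\Se$. The generalized Tikhonov reconstruction with regularization pair $\theta=(h,B)$ is, formally, the solution of
\begin{equation}\label{eq:tikh}
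\min_x\ \|\Se^{-1/2}(Ax-y)\|^2+\|B^{-1}(x-h)\|^2 .
\end{equation}
Alberti et al.\ \cite[Theorem 3.1]{ADLRS} showed that the mean squared error is minimized by $\theta^\star=(\mu,\Sx^{1/2})$, a pair that involves neither $A$ nor $\Se$. They also showed that its empirical version $\thU$, computed from $m$ sub-Gaussian signals, has excess error at most
\begin{equation}\label{eq:old}
(c_3+c_4\sqrt\tau)/\sqrt m,\qquad m\ge m_0,
\end{equation}
with probability $1-e^{-\tau}$ \cite[Theorem 4.2]{ADLRS}. Their rate for supervised learning is slightly slower. The independence of $A$ is lost in \eqref{eq:old}, since $c_3$, $c_4$ and $m_0$ depend on $A$ and $\Se$. The result also requires a boundedly invertible $\Se$ and a smoothing condition on $A$.

We replace \eqref{eq:old} by a sharp bound in which this independence is kept. Fix a reference problem $P_0$, and let $k$ be its number of degrees of freedom. Write $P\preceq P_0$ if the problem $P=(A,\Se)$ is obtained from $P_0$ by processing the data linearly and adding noise. Let $L_P(\theta)$ be the error of the pair $\theta$ in $P$, and let $L_P^\star$ be the optimal error. Our first contribution is that, under the assumption on $x$ made for \eqref{eq:old} and with probability $1-e^{-\tau}$,
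\begin{equation}\label{eq:new}
L_P(\thU)\le\Big(1+c\,\frac{k+\tau}{m}\Big)L_P^\star\qquad\text{for all }P\preceq P_0,
\end{equation}
as soon as $m\ge c(k+\tau)$. Here $c$ depends only on a sub-Gaussian constant. The second is the exact price of uniformity for Gaussian signals: when $1\ll k\ll m$, the factor in \eqref{eq:new} is $1+(4+o(1))k/m$, and no method can lower the constant $4$. The third is a regularizer with the optimal rate when $x$ has only $p\in(2,4]$ moments.

Later work on sample errors has treated general parametric reconstructions \cite{Ratti}, sparsity-promoting penalties \cite{ADHLRS} and the regularization parameter \cite{CDMRV}, for a fixed forward operator. In that situation a rate $1/m$ is not surprising. With problem-dependent constants, it follows from the estimates of \cite{ADLRS}, or from those for the Kalman gain in \cite{AS}, because the excess error is quadratic in the reconstruction map. Rates governed by degrees of freedom are classical in ridge regression \cite{CDV,HKZ}, and precise asymptotics for learned linear denoisers are given in \cite{GAH}. The closest result for inverse problems is due to Holler \cite{Holler}, who proved relative bounds for supervised least squares in finite dimension. For one problem with $d$-dimensional centered Gaussian data, the expected ratio is $1+d/(m-d-1)$. Compared with this value, uniformity costs a factor four in the sample size.

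The closest result on uniformity is due to Donoho and Ghorbani \cite{DG}. They used the Kantorovich inequality to find one covariance estimate that is asymptotically optimal for many portfolio or classification tasks, among orthogonally equivariant estimators in a spiked Gaussian model; see also \cite{Fonseca}. Their loss is the condition number of $\Sx^{-1/2}\widehat\Sigma_x\Sx^{-1/2}$, which is infinite for the empirical covariance when $\Sx$ has infinite rank. We use the same inequality, but apply it to the error functional of the reference problem. The main work is to approximate this functional in relative terms, when both the data and the unknown are infinite-dimensional.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:stab} gives a deterministic criterion for near-optimality, and Section~\ref{sec:sample} contains the generalization bounds. Lower bounds are stated in Section~\ref{sec:lower}, and limitations are discussed in Section~\ref{sec:concl}. The proofs are in the Appendix.

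\section{Setting the scene}\label{sec:setting}

\subsection{Signals, problems and reconstructions}

All Hilbert spaces are real and separable. Positive operators are self-adjoint and may have a kernel.

\begin{assumption}
The signal $x$ is a square-integrable random vector in $X$, with law $\rho$ (the \emph{prior}), mean $\mu$ and covariance $\Sx\ne0$.
\end{assumption}

A \emph{problem} is a pair $P=(A,\Se)$, where $A\colon X\to Y$ is bounded and $\Se$ is a bounded positive operator on $Y$. The space $Y$ may depend on $P$. The datum is $y=Ax+\varepsilon$, where $\varepsilon$ is a zero-mean random process on $Y$ with covariance $\Se$, independent of $x$. White noise is allowed.

An affine reconstruction $y\mapsto Wy+b$ is \emph{admissible} if $b\in X$, $W\colon Y\to X$ is bounded and $W\Se^{1/2}$ is Hilbert--Schmidt. A \emph{regularization pair} is $\theta=(h,B)$, with $h\in X$ and $B$ a positive Hilbert--Schmidt operator on $X$. For admissible $(W,b)$, set
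\begin{equation}\label{eq:Q}
Q_P^\theta(W,b)=\|(I-WA)B\|_\HS^2+\|(I-WA)h-b\|^2+\|W\Se^{1/2}\|_\HS^2 .
\end{equation}
For $\theta^\star=(\mu,\Sx^{1/2})$ this is the mean squared error, and we write
\[
Q_P(W,b)=Q_P^{\theta^\star}(W,b)=\E\|Wy+b-x\|^2,\qquad L_P^\star=\inf Q_P .
\]

Suppose that $\Se$ has a bounded inverse, or that $B$ satisfies the compatibility condition \cite[Assumption 2.8]{ADLRS}. Then the solution of \eqref{eq:tikh} is an admissible map with
\[
W(AB^2A^*+\Se)=B^2A^*,\qquad b=(I-WA)h;
\]
see \cite[Appendix A.2]{ADLRS}. These are the normal equations of \eqref{eq:Q}, so the Tikhonov reconstruction minimizes $Q_P^\theta$. For an arbitrary problem the infimum need not be attained, and we define
\begin{equation}\label{eq:L}
L_P(\theta)=\sup\Big\{\limsup_{n}Q_P(W_n,b_n):\ Q_P^\theta(W_n,b_n)\to\inf Q_P^\theta\Big\}.
\end{equation}
Thus $L_P(\theta^\star)=L_P^\star$, and $L_P(\theta)$ is an upper bound for the error of the Tikhonov reconstruction whenever the latter is defined. The two coincide if $\Se$ has a bounded inverse, since minimizing sequences then converge in $\HS\times X$.

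\subsection{The reference problem and its degrees of freedom}

Fix a problem $P_0=(A_0,\Sigma_0)$ with data space $Y_0$, and put $G=A_0\Sx A_0^*+\Sigma_0$. The following order comes from the comparison of linear experiments \cite{HT}.

\begin{definition}
We write $(A,\Se)\preceq P_0$ if $A=FA_0$ and $\Se\ge F\Sigma_0F^*$ for some bounded $F\colon Y_0\to Y$. The number of \emph{degrees of freedom} of $P_0$ is
\[
k=\sup\sum_l\|\Sx^{1/2}A_0^*w_l\|^2,
\]
where the supremum is over finite families in $Y_0$ with $\ip{Gw_l}{w_{l'}}=\delta_{ll'}$.
\end{definition}

We always have $k\le\rank(A_0\Sx A_0^*)$. If $G$ has a bounded inverse, then $k=\tr(A_0\Sx A_0^*G^{-1})$.

\begin{example}[A full acquisition]
If $P_0$ is a full tomographic scan, then $P\preceq P_0$ for every problem obtained from it by discarding angles, binning or blurring the detector output, or adding noise.
\end{example}

\begin{example}[Denoising]
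For $P_0=(I,\lambda I)$ with $\lambda>0$, the condition $P\preceq P_0$ reads $\Se\ge\lambda AA^*$. It covers every operator of norm at most one with white noise of variance at least $\lambda$. Here
\[
k=\mathcal N(\lambda):=\tr\big(\Sx(\Sx+\lambda I)^{-1}\big).
\]
For $P_0=(I,0)$ every problem satisfies $P\preceq P_0$, and $k=\rank\Sx$.
\end{example}

\begin{rem}\label{rem:k}
If $A_0\Sx^{1/2}=\Sigma_0^{1/2}T$ with $T$ Hilbert--Schmidt, then $k\le\|T\|_\HS^2$, because the Gram matrix of the vectors $\Sigma_0^{1/2}w_l$ is at most the identity. Such a $T$ exists if $\Sigma_0$ has a bounded inverse. It also exists if $\Sx^{1/2}$ satisfies the compatibility condition of \cite{ADLRS}, which gives $A_0\Sx^{1/2}=\Sigma_0\iota T'$ with $T'$ bounded and $\Sigma_0^{1/2}\iota$ Hilbert--Schmidt. Hence $k<\infty$ under the hypotheses of each of the three theorems of \cite{ADLRS}.
\end{rem}

\section{Nearly optimal regularizers}\label{sec:stab}

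The next result is a stable form of the optimality of $\theta^\star$. It reduces a statement about all $P\preceq P_0$ to a statement about $P_0$.

\begin{thm}\label{thm:stab}
Let $0<\alpha\le1\le\beta$, and let $\theta$ be a regularization pair such that
\begin{equation}\label{eq:sandwich}
\alpha\,Q_{P_0}(W,b)\le Q_{P_0}^\theta(W,b)\le\beta\,Q_{P_0}(W,b)\qquad\text{for all admissible }(W,b).
\end{equation}
Then
\[
L_P(\theta)\le\frac{(\alpha+\beta)^2}{4\alpha\beta}\,L_P^\star\qquad\text{for all }P\preceq P_0.
\]
\end{thm}

See Appendix~\ref{app:stab} for the proof. The factor is the Kantorovich constant, familiar from the efficiency of least squares \cite{BW,DG}. For $\alpha=1-\delta$ and $\beta=1+\delta$ it equals $1/(1-\delta^2)$. A relative accuracy of order $m^{-1/2}$ in \eqref{eq:sandwich} therefore gives an excess error of order $1/m$.

\section{Learning one regularizer for many problems: the sample error}\label{sec:sample}

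Let $x_1,\dots,x_m$ be independent copies of $x$, and assume $k<\infty$. We write $\|\phi\|_q$ for the norm of a function $\phi$ in $L^q(\rho)$.

\subsection{Light tails: the empirical pair}

As in \cite{ADLRS}, let
\[
\thU=(\widehat\mu,\widehat\Sigma_x^{1/2}),\qquad
\widehat\mu=\frac1m\sum_{j=1}^mx_j,\qquad
\widehat\Sigma_x=\frac1m\sum_{j=1}^m(x_j-\widehat\mu)\otimes(x_j-\widehat\mu).
\]
We call $x$ \emph{$\kappa$-sub-Gaussian} if
\begin{equation}\label{eq:subg}
\|\phi\|_q\le\kappa\sqrt q\,\|\phi\|_2\qquad\text{for all }q\ge2\text{ and all continuous affine }\phi\colon X\to\R .
\end{equation}
In \cite{ADLRS} this is assumed for linear $\phi$, which implies \eqref{eq:subg} with a possibly larger $\kappa$. Indeed, the inequality passes to the closure of the linear functionals in $L^2(\rho)$. If this closure does not contain the constants, then it has positive distance from $1$, so that $|c|+\|\phi\|_2\lesssim\|c+\phi\|_2$ for linear $\phi$.

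\begin{thm}\label{thm:main}
Let $\tau\ge1$.
\begin{enumerate}[(a)]
\item Let $x$ be $\kappa$-sub-Gaussian. There is $c_\kappa$, depending only on $\kappa$, such that if $m\ge c_\kappa(k+\tau)$, then with probability at least $1-e^{-\tau}$
\[
L_P(\thU)\le\Big(1+c_\kappa\frac{k+\tau}m\Big)L_P^\star\qquad\text{for all }P\preceq P_0 .
\]
\item Let $x$ be Gaussian. There is a universal constant $C$ such that if
\[
\eta:=\frac{\sqrt k+C\sqrt{\tau+\log(1+k)}}{\sqrt m}<1,
\]
then with probability at least $1-e^{-\tau}$
\[
L_P(\thU)\le\Big(\frac{1+\eta^2}{1-\eta^2}\Big)^2L_P^\star\qquad\text{for all }P\preceq P_0 .
\]
\end{enumerate}
\end{thm}

The proof occupies Appendices~\ref{app:normal} and~\ref{app:main}. We add three comments.
\begin{itemize}
\item By Remark~\ref{rem:k}, part (a) applies whenever \cite[Theorem 4.2]{ADLRS} does. Already for $P=P_0$ it replaces \eqref{eq:old} by $c_\kappa L_{P_0}^\star(k+\tau)/m$.
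\item A single event serves for all $P$. Hence $A$ and $\Se$ may depend on the training set in any way.
\item If $\tau=o(k)$ and $k/m\to\gamma\in(0,1)$, the factor in (b) tends to $(1+\gamma)^2/(1-\gamma)^2$. For every such $\gamma$, this value is attained by $\thU$ in an example (Remark~\ref{rem:exact}).
\end{itemize}

The pair $\thU$ does not use $P_0$, so we can let the reference vary as well.

\begin{cor}\label{cor:all}
Let $x$ be $\kappa$-sub-Gaussian and $\tau\ge1$. With probability at least $1-e^{-\tau}$,
\[
L_P(\thU)\le\Big(1+3c_\kappa\frac{\mathcal N(\lambda)+\tau}m\Big)L_P^\star
\]
for all $\lambda>0$ with $m\ge3c_\kappa(\mathcal N(\lambda)+\tau)$ and all problems $P=(A,\Se)$ with $\Se\ge\lambda AA^*$.
\end{cor}

For instance, let the eigenvalues of $\Sx$ be $O(i^{-a})$ with $a>1$, and let $\sigma,\delta\le1$. Then $O((\sigma^{-2/a}+\tau)/\delta)$ signals suffice to come within a factor $1+\delta$ of the optimum, for all operators of norm at most one and all white noises of variance at least $\sigma^2$.

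\subsection{Heavy tails: a median-of-means pair}\label{sec:heavy}

\begin{assumption}\label{ass:p}
The operator $\Sigma_0$ has a bounded inverse. For some $2<p\le4$ and $\kappa\ge1$, and for all admissible $(W,b)$,
\[
\big(\E\|x-WA_0x-b\|^p\big)^{1/p}\le\kappa\,Q_{P_0}(W,b)^{1/2},\qquad
\big(\E\|G^{-1/2}A_0(x-\mu)\|^p\big)^{1/p}\le\kappa\sqrt k .
\]
\end{assumption}

By Minkowski's inequality in $L^{p/2}$, both bounds hold, with the same $\kappa$ for every such $P_0$, if
\begin{equation}\label{eq:LpL2}
\|\phi\|_p\le\kappa\|\phi\|_2\qquad\text{for all continuous affine }\phi .
\end{equation}
They hold with some finite $\kappa$ as soon as $\E\|x\|^p<\infty$. To see this, note that $L_{P_0}^\star>0$, because the infimum is attained and $\Sx\ne0$. Consequently
\begin{equation}\label{eq:opnorm}
\|I-WA_0\|^2\le2\big(1/L_{P_0}^\star+\|A_0\|^2\|\Sigma_0^{-1}\|\big)\,Q_{P_0}(W,b),
\end{equation}
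and it remains to use $\|x-WA_0x-b\|\le\|I-WA_0\|\|x-\mu\|+\|(I-WA_0)\mu-b\|$.

We now define the estimator. For $n\le m$, fix disjoint blocks $I_1,\dots,I_n\subset\{1,\dots,m\}$ of size $\lfloor m/n\rfloor$. Let $M_n(W,b)$ be the lower median of the numbers
\[
Q_a(W,b)=\frac1{|I_a|}\sum_{j\in I_a}\|x_j-WA_0x_j-b\|^2+\|W\Sigma_0^{1/2}\|_\HS^2,\qquad a=1,\dots,n.
\]
Set $\eta_n=c_0\kappa^2(n/m)^{1-2/p}$ with $c_0=2\cdot10^9$, and let $\bar n\ge0$ be the largest integer with $\eta_{\bar n}\le1/8$. A pair $\theta$ \emph{passes test $n$} if
\[
|Q_{P_0}^\theta(W,b)-M_n(W,b)|\le2\eta_n\,Q_{P_0}^\theta(W,b)\qquad\text{for all admissible }(W,b).
\]
Let $n(\theta)$ be the least $n\in\{1,\dots,\bar n+1\}$ such that $\theta$ passes all the tests $n,\dots,\bar n$. Fix a sequence that is dense in the set of regularization pairs, for the norm of $X\times\HS$. We define $\thM$ as the first term that minimizes $n(\theta)$ over this sequence. Passing a test is a closed condition on the sample, so $\thM$ is measurable. It uses $P_0$, $p$ and $\kappa$, but neither $k$ nor the confidence level.

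\begin{thm}\label{thm:heavy}
Let Assumption~\ref{ass:p} hold and let $\tau\ge1$. Suppose that at most $\mo\ge0$ of the training signals are replaced by arbitrary vectors. There is a universal constant $C$ such that if
\[
\Gamma:=C\kappa^4\Big(\frac{k+\tau+\mo}m\Big)^{2-4/p}\le1,
\]
then with probability at least $1-e^{-\tau}$
\[
L_P(\thM)\le(1+\Gamma)L_P^\star\qquad\text{for all }P\preceq P_0 .
\]
\end{thm}

Thus four moments are enough for \eqref{eq:new}. Covariance estimation under such moment conditions is studied in \cite{OR,AZ,OlR}. Our proof, in Appendix~\ref{app:heavy}, combines known devices: medians of means \cite{LM}, PAC-Bayesian smoothing \cite{CG,MZ}, Gaussian rounding \cite{DL}, and the intersection of confidence sets \cite{DLLO}.

\section{Lower bounds}\label{sec:lower}

Let $2\le d\le\rank A_0$. In this section we only use problems with $Y=\R^d$ and Gaussian noise of covariance $\sigma^2I$, $\sigma>0$. A \emph{rule} is a Borel function that maps the training set, the problem and the datum $y$ to an element of $X$. It may be nonlinear in $y$, and it may be retrained for each problem. It may also use independent randomness, so supervised methods are included. Let $\mathrm{err}_P$ be its mean squared error in $P$, conditionally on the training set and on this randomness. Put
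\[
\Lambda=\sup_{P\preceq P_0}\mathrm{err}_P/L_P^\star ,
\]
where the supremum is over the problems just described. Let $\mathcal G_d$ be the class of Gaussian priors for which $k\le d$. For a positive definite matrix $\Omega$ with extreme eigenvalues $\lambda_{\max}$ and $\lambda_{\min}$, write
\[
K(\Omega)=\frac{(\lambda_{\max}+\lambda_{\min})^2}{4\lambda_{\max}\lambda_{\min}} .
\]

\begin{thm}\label{thm:lower}
Let $\Omega$ be a $d\times d$ Wishart matrix with $m+d$ degrees of freedom and identity scale. For every rule and every $t$,
\[
\sup_{\rho\in\mathcal G_d}\Prob(\Lambda>t)\ge\tfrac12\,\Prob(K(\Omega)>t).
\]
\end{thm}

\begin{cor}\label{cor:four}
Let $P_0$ be any problem with $A_0$ of infinite rank. Let $\mathcal E(m,d,\tau)$ be the infimum of all $t$ such that some rule satisfies $\Prob(\Lambda>1+t)\le e^{-\tau}$ for every $\rho\in\mathcal G_d$. If $d\to\infty$, $d/m\to0$ and $1\le\tau=o(d)$, then
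\[
\mathcal E(m,d,\tau)=(4+o(1))\,\frac dm ,
\]
and Tikhonov regularization with the pair $\thU$ attains this value.
\end{cor}

The last result shows that the dependence on $k$, $\tau$ and $m$ in Theorems~\ref{thm:main}(a) and~\ref{thm:heavy} is optimal, even for a single problem.

\begin{thm}\label{thm:rates}
Let $2<p\le4$, $\tau\ge2$ and $m\ge d+\tau$. There is a problem $P\preceq P_0$ with the following property. For every rule that is affine in $y$, there is a prior with $k\le d$, satisfying \eqref{eq:LpL2} with $\kappa=4$, such that
\[
\mathrm{err}_P>\Big(1+\frac1{15000}\Big(\frac{d+\tau}m\Big)^{2-4/p}\Big)L_P^\star
\]
with probability larger than $e^{-\tau}$. For $p=4$ the prior can be taken Gaussian.
\end{thm}

These results are proved in Appendices~\ref{app:lower} and~\ref{app:rates}.

\section{Conclusions and limitations}\label{sec:concl}

The optimal Tikhonov regularizer is independent of the forward operator, and this property survives learning. One training set gives a pair that is nearly optimal for every problem derived from the reference. The required sample size is governed by the degrees of freedom of the reference, and for Gaussian signals its leading constant is determined exactly.

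The constant $4$ concerns the regime $k/m\to0$. If $d/m\to\gamma\in(0,1)$, Theorems~\ref{thm:main} and~\ref{thm:lower} and the Marchenko--Pastur law only place the minimax ratio between $(1+2\gamma)^2$ and $(1+\gamma)^2/(1-\gamma)^2$. Our lower bounds are worst cases over classes of priors, not statements about each prior. The pair $\thM$ has large constants, and we give no efficient algorithm for it. We have not analyzed the supervised empirical risk minimizer of \cite{ADLRS}. Finally, the benchmark $L_P^\star$ is the best affine error, which nonlinear methods may beat when the signal or the noise is not Gaussian.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

\emph{Step 1: from $P_0$ to $P$.} Let $A=FA_0$ and $\Se\ge F\Sigma_0F^*$. If $(W,b)$ is admissible for $P$, then $(WF,b)$ is admissible for $P_0$, and
\[
Q_P^\theta(W,b)=Q_{P_0}^\theta(WF,b)+\tr\big(W(\Se-F\Sigma_0F^*)W^*\big).
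\]
The last term is nonnegative and does not depend on $\theta$. Since $\alpha\le1\le\beta$, we obtain $\alpha Q_P\le Q_P^\theta\le\beta Q_P$.

\emph{Step 2: the Kantorovich argument.} Replace $I$ by $tI$ in \eqref{eq:Q}. This turns $Q_P$ and $Q_P^\theta$ into nonnegative quadratic forms $q$ and $q'$ in $(t,W,b)$. By homogeneity, and by continuity in $t$ at $t=0$, we have $\alpha q\le q'\le\beta q$. Put $|u|=q(u)^{1/2}$ and $\delta=(\beta-\alpha)/(\beta+\alpha)$. The form $q-2q'/(\alpha+\beta)$ lies between $-\delta q$ and $\delta q$. By polarization, the associated bilinear forms satisfy
\begin{equation}\label{eq:polar}
\Big|q(u,v)-\frac2{\alpha+\beta}\,q'(u,v)\Big|\le\delta|u||v| .
\end{equation}
Let $u_n=(1,W_n,b_n)$ with $q'(u_n)=\inf Q_P^\theta+\gamma_n$ and $\gamma_n\to0$. The sequence $|u_n|$ is bounded. For $v=(0,W,b)$ we have $q'(u_n+sv)\ge q'(u_n)-\gamma_n$ for all $s\in\R$, whence $q'(u_n,v)^2\le\gamma_nq'(v)\le\beta\gamma_n|v|^2$. By \eqref{eq:polar}, $|q(u_n,v)|\le(\delta|u_n|+o(1))|v|$, where $o(1)$ does not depend on $v$. Therefore
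\[
L_P^\star=\inf_vq(u_n+v)\ge|u_n|^2-(\delta|u_n|+o(1))^2=(1-\delta^2)\,Q_P(W_n,b_n)-o(1).
\]
Since $1-\delta^2=4\alpha\beta/(\alpha+\beta)^2$, the theorem follows from \eqref{eq:L}. \qed

\subsection{Reduction to one coordinate of the unknown}\label{app:normal}

Let $\mathcal A$ be the closure in $L^2(\rho)$ of the continuous affine functions, and let $(e_i)_{i\ge1}$ be an orthonormal basis of $X$. Inequality \eqref{eq:subg} extends to $\mathcal A$ by Fatou's lemma. If $x$ is Gaussian, then all elements of $\mathcal A$ are Gaussian variables.

\begin{lemma}\label{lem:normal}
There are a Hilbert space $\mathcal M$, numbers $s_i\ge0$ and measurable maps $z_i=(f_i,z)\colon X\to\R\oplus\mathcal M$, with $z$ independent of $i$, that have the following properties.
\begin{enumerate}[(i)]
\item We have $\ip{z_i}v\in\mathcal A$ for all $v$. The operator $H_i=\E[z_i\otimes z_i]$ satisfies $\|H_i\|=1$ and $\tr H_i\le k+2$. The covariance of $z_i$ has trace at most $k+1$.
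\item For each $(W,b)$ admissible for $P_0$, there are $u_i\in\mathcal M$ such that the vectors $v_i=(s_i,u_i)$ satisfy
\[
Q_{P_0}(W,b)=\sum_i\|v_i\|^2,\qquad\ip{x-WA_0x-b}{e_i}=\ip{z_i(x)}{v_i}.
\]
The second identity holds outside a $\rho$-null set that does not depend on $(W,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection of $\mathcal A\oplus Y_0$ onto $\mathcal A$. For $(c,w)\in\R\times Y_0$ put
\[
J(c,w)=\big(c+\ip{A_0(\cdot-\mu)}w,\ \Sigma_0^{1/2}w\big)\in\mathcal A\oplus Y_0,
\]
so that $\|J(c,w)\|^2=c^2+\ip{Gw}w$. Let $\mathcal M$ be the closure of the range of $J$. The Gram--Schmidt procedure gives an orthonormal basis of $\mathcal M$ of the form $\varphi_0=J(1,0)$ and $\varphi_l=J(0,w_l)$, $l\ge1$. We have $\Pi\varphi_0=1$, and $\sum_{l\ge1}\|\Pi\varphi_l\|_2^2\le k$ by the definition of $k$. Hence the series
\[
z(x)=\sum_{l\ge0}(\Pi\varphi_l)(x)\,\varphi_l
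\]
converges almost surely, and $\ip zu=\Pi u$ in $L^2(\rho)$ for each $u\in\mathcal M$. By separability and continuity, the identity $\ip{z(x)}{J(c,w)}=c+\ip{A_0(x-\mu)}w$ holds for all $(c,w)$ outside a single null set.

Decompose $(\ip\cdot{e_i},0)=r_i+\bar u_i$, with $\bar u_i\in\mathcal M$ and $r_i\perp\mathcal M$. Put $s_i=\|r_i\|$ and
\[
f_i(x)=\big(\ip x{e_i}-\ip{z(x)}{\bar u_i}\big)/s_i .
\]
If $s_i=0$, the numerator vanishes almost surely, and we read $f_i$ and $r_i/s_i$ as $0$. For $v=(t,u)$ we have $\ip{z_i}v=\Pi(tr_i/s_i+u)$. This function has norm at most $\|v\|$, with equality for $v=(0,\varphi_0)$. Together with the bound on $\sum_l\|\Pi\varphi_l\|_2^2$, this proves (i).

For (ii), take $u_i=\bar u_i-J(\ip{WA_0\mu+b}{e_i},W^*e_i)$. The second identity follows from the definition of $f_i$. Moreover $\|v_i\|=\|r_i+u_i\|$, and the two components of $r_i+u_i$ are the function $x\mapsto\ip{x-WA_0x-b}{e_i}$ and the vector $-\Sigma_0^{1/2}W^*e_i$. Summing over $i$ gives the first identity.
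\end{proof}

Write $Q=Q_{P_0}$ and $\widehat Q=Q_{P_0}^{\thU}$. Define
\[
\Delta_i=\frac1m\sum_{j=1}^mz_i(x_j)\otimes z_i(x_j)-H_i,\qquad\pi_i=\frac{s_i^2}{\sum_ls_l^2},
\]
with $\pi_i=0$ if all the $s_l$ vanish. In infinite dimension $\sup_i\|\Delta_i\|$ can be infinite. The next lemma shows that the coordinates with a large deviation matter only through the deterministic weights $\pi_i$.

\begin{lemma}\label{lem:rows}
Let $a,a'\ge0$, and let $\mathcal J$ be a nonempty set of indices such that $-aI\le\Delta_i\le a'I$ for $i\in\mathcal J$. Put $\zeta^2=\sum_{i\notin\mathcal J}\pi_i\|\Delta_i\|^2$. If no $x_j$ lies in the null set of Lemma~\ref{lem:normal}, then
\[
-(a+2\zeta)\,Q\le\widehat Q-Q\le(a'+2\zeta)\,Q .
\]
\end{lemma}

\begin{proof}
We have $\widehat Q(W,b)=\frac1m\sum_j\|x_j-WA_0x_j-b\|^2+\|W\Sigma_0^{1/2}\|_\HS^2$. Hence $\widehat Q-Q=\sum_i\ip{\Delta_iv_i}{v_i}$. For $i\in\mathcal J$, the $i$th term lies in $[-a\|v_i\|^2,a'\|v_i\|^2]$. For $i\notin\mathcal J$, put $v_i'=(0,u_i)$ and write
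\[
\ip{\Delta_iv_i}{v_i}=\ip{\Delta_iv_i'}{v_i'}+\ip{\Delta_i(v_i-v_i')}{v_i+v_i'} .
\]
All the $\Delta_i$ have the same compression to $\mathcal M$, and $\mathcal J$ is nonempty. So the first term also lies in $[-a\|v_i\|^2,a'\|v_i\|^2]$. The second has modulus at most $2s_i\|\Delta_i\|\|v_i\|$. Since $s_i^2\le\pi_iQ$, the Cauchy--Schwarz inequality bounds the sum of these moduli by $2\zeta Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and of Corollary~\ref{cor:all}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Here $C_\kappa\ge1$ denotes constants that depend only on $\kappa$. We use \cite[Theorem 9]{KLo}. For a centered $\kappa$-sub-Gaussian vector in a Hilbert space whose covariance $H$ has norm one, and for $t\ge1$, it bounds the distance in operator norm between $H$ and the empirical second moment by
\[
C_\kappa\Big(\sqrt{\frac{\tr H+t}m}+\frac{\tr H+t}m\Big)
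\]
with probability at least $1-e^{-t}$. We apply it to $z_i$ multiplied by an independent random sign, which does not change $\Delta_i$. Integrating the tail gives, for $m\ge k+\tau$,
\[
\big(\E\|\Delta_i\|^{2\tau}\big)^{1/(2\tau)}\le C_\kappa\sqrt{(k+\tau)/m}\qquad\text{for all }i.
\]
Take $\mathcal J=\{1\}$ and $a=a'=\|\Delta_1\|$ in Lemma~\ref{lem:rows}. By Minkowski's inequality in $L^\tau$, the variable $\zeta$ satisfies the same moment bound. By Markov's inequality, with probability at least $1-e^{-2\tau}$ we have $|\widehat Q-Q|\le\delta Q$, where $\delta=3eC_\kappa\sqrt{(k+\tau)/m}$. Choose $c_\kappa=2(3eC_\kappa)^2$. Then $\delta^2\le1/2$, and Theorem~\ref{thm:stab} gives the factor $1/(1-\delta^2)\le1+2\delta^2$.
\end{proof}

For part (b) we need a deviation bound with leading constant one. Note that $I+\Delta_i\ge0$, and set
\[
\omega_i=\sup_{\|v\|=1}\big|\ip{(I+\Delta_i)v}v^{1/2}-1\big| .
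\]

\begin{lemma}\label{lem:gordon}
If $x$ is Gaussian, then $\Prob(\sqrt m\,\omega_i>\sqrt k+4+t)\le2e^{-t^2/2}$ for all $i$ and all $t\ge0$.
\end{lemma}

\begin{proof}
By monotone approximation, we may project $z_i$ onto a finite-dimensional subspace. Let $\bar z$ be its mean, $S$ the square root of its covariance, and $|v|_H^2=\ip{\bar z}v^2+\|Sv\|^2\le\|v\|^2$. The vector $(\ip{z_i(x_j)}v)_{j\le m}$ can be written as $ZSv+\ip{\bar z}v\mathbf1$, where $Z$ has independent standard normal entries and $\mathbf1=(1,\dots,1)$. For $\|v\|=1$,
\[
\ip{(I+\Delta_i)v}v=(1-|v|_H^2)+\tfrac1m\|ZSv+\ip{\bar z}v\mathbf1\|^2 .
\]
The triangle inequality in $\R^2$ gives $\sqrt m\,\omega_i\le\max(F_+,F_-)$, where
\[
F_\pm=\max_{\|v\|=1}\pm\big(\|ZSv+\ip{\bar z}v\mathbf1\|-\sqrt m\,|v|_H\big).
\]
Both are $1$-Lipschitz functions of $Z$. By Gaussian concentration, it suffices to prove $\E F_\pm\le\sqrt k+4$.

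Let $g_0\in\R$, $g\in\R^m$ and $g'$ be standard Gaussian, independent of each other and of $Z$. For unit vectors $v$ and $w\in\R^m$, define
\begin{gather*}
\Phi_{v,w}=\ip{ZSv}w+g_0\|Sv\|,\qquad\Psi_{v,w}=\|Sv\|\ip gw+\ip{g'}{Sv},\\
\psi_{v,w}=\ip{\bar z}v\ip{\mathbf1}w-\sqrt m\,|v|_H .
\end{gather*}
Then
\[
\E\Phi_{v,w}\Phi_{v',w'}-\E\Psi_{v,w}\Psi_{v',w'}=\big(\|Sv\|\|Sv'\|-\ip{Sv}{Sv'}\big)\big(1-\ip w{w'}\big)\ge0,
\]
with equality if $v=v'$. Under these conditions, the inequalities of Slepian and Gordon \cite{Gordon} state that $\max_v\max_w(\Phi+\psi)$ is stochastically smaller, and $\min_v\max_w(\Phi+\psi)$ stochastically larger, than the same expression with $\Psi$. Using first Jensen's inequality in $g_0$, we get
\begin{align*}
\E F_\pm&\le\E\max_v\big[\pm\max_w(\Phi+\psi)\big]\le\E\max_v\big[\pm\max_w(\Psi+\psi)\big]\\
&\le\E\|Sg'\|+\E\max_{s^2+c^2=1}\big|\|sg+c\mathbf1\|-\sqrt m\big|\\
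&\le\sqrt{k+1}+m^{-1/2}\,\E\big(|\|g\|^2-m|+|\ip g{\mathbf1}|\big)\le\sqrt{k+1}+\sqrt2+1\le\sqrt k+4.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $t>0$ and $N=\sqrt k+5+t$. Put $\eta'=(N-1)/\sqrt m$ and $\eta''=N/\sqrt m$, and suppose that $\eta''<1$. Let $T_i=(\sqrt m\,\omega_i-\sqrt k-4)_+$ and $\mathcal J=\{i:T_i\le t\}$. For $i\in\mathcal J$,
\[
(1-\eta')^2I\le I+\Delta_i\le(1+\eta')^2I .
\]
For every $i$ we have $\omega_i\le\eta''(1+T_i)$, and so $\|\Delta_i\|\le2\omega_i+\omega_i^2\le3\eta''(1+T_i)^2$. By Lemma~\ref{lem:gordon},
\[
\E\zeta^2\le\frac{9N^2}m\,\sup_i\E\big[(1+T_i)^4\,1_{\{T_i>t\}}\big]\le C_1\frac{N^2}m\,e^{-t^2/4}
\]
with $C_1$ universal. By Markov's inequality, the event $\{1\in\mathcal J,\ 2\zeta\le1/(N\sqrt m)\}$ fails with probability at most
\[
2e^{-t^2/2}+4C_1N^4e^{-t^2/4}\le C_2(1+k)^2e^{-t^2/8},
\]
where $C_2\ge1$ is universal. Next,
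\[
(1-\eta')^2-(1-\eta'')^2=\frac{2-\eta'-\eta''}{\sqrt m}\ge\frac{1-\eta'/\eta''}{\sqrt m}=\frac1{N\sqrt m},
\]
and $(1+\eta'')^2-(1+\eta')^2\ge2/\sqrt m$. On the above event, Lemma~\ref{lem:rows} therefore gives
\[
(1-\eta'')^2Q\le\widehat Q\le(1+\eta'')^2Q .
\]
Choose $t^2=8(\tau+2\log(1+k)+\log C_2)$. Then the failure probability is at most $e^{-\tau}$, and $\eta''\le\eta<1$ if $C$ is large enough. Apply Theorem~\ref{thm:stab} with $\alpha=(1-\eta)^2$ and $\beta=(1+\eta)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For integers $j\ge1$, let $\lambda_j=\inf\{\lambda>0:\mathcal N(\lambda)\le j\}$. The problem $(I,\lambda_jI)$ has at most $j$ degrees of freedom. This follows by continuity if $\lambda_j>0$, and from $\rank\Sx\le j$ if $\lambda_j=0$. For each $j$ with $m\ge c_\kappa(2j+\tau)$, apply Theorem~\ref{thm:main}(a) to this reference, with $\tau+j$ in place of $\tau$. The failure probabilities add up to less than $e^{-\tau}$. Given $\lambda$, take $j=\lceil\mathcal N(\lambda)\rceil$. Then $\lambda\ge\lambda_j$ and $2j+\tau\le3(\mathcal N(\lambda)+\tau)$, which gives the claim.
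\end{proof}

\begin{rem}\label{rem:exact}
Let $x\sim N(0,I)$ in $\R^d$, $P_0=(I,0)$ and $m>d$, so that $k=d$. For a unit vector $u$, the problem $P=(I-uu^T,0)$ has $L_P^\star=1$. The minimizers of $Q_P^{\thU}$ satisfy $I-WA=u(\widehat\Sigma_x^{-1}u)^T/\ip{\widehat\Sigma_x^{-1}u}u$, whence
\[
L_P(\thU)\ge\|\widehat\Sigma_x^{-1}u\|^2/\ip{\widehat\Sigma_x^{-1}u}u^2 .
\]
Take $u$ proportional to $\lambda_{\max}^{1/2}e_{\max}+\lambda_{\min}^{1/2}e_{\min}$, built from the extreme eigenpairs of $\widehat\Sigma_x$. The right-hand side then equals $K(\widehat\Sigma_x)$. If $d/m\to\gamma\in(0,1)$, this is at least $(1+\gamma)^2/(1-\gamma)^2-o(1)$ in probability, because the spectral distribution of $\widehat\Sigma_x$ converges to a law with support $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$ \cite{MP}.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:heavy}}\label{app:heavy}

Write $Q=Q_{P_0}$, $L^\star=L_{P_0}^\star>0$ and $\gamma=10^{-4}$. The next lemma concerns the uncorrupted sample.

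\begin{lemma}\label{lem:blocks}
Let $n\le m$. With probability at least $1-e^{-\gamma n}$, for every admissible $(W,b)$ there are at most $288(k+1)+0.09\,n$ blocks with $|Q_a(W,b)-Q(W,b)|>\eta_nQ(W,b)$.
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates.} Put $W^\star=\Sx A_0^*G^{-1}$ and
\[
r(x)=(I-W^\star A_0)(x-\mu),\qquad z(x)=\big(1,G^{-1/2}A_0(x-\mu)\big)\in\R\oplus Y_0 .
\]
Given $(W,b)$, define $U(c,w)=c\,((I-WA_0)\mu-b)+(W^\star-W)G^{1/2}w$. Substituting and completing the square, we find
\[
x-WA_0x-b=r(x)+Uz(x),\qquad Q(W,b)=L^\star+\|U\|_\HS^2 .
\]
Assumption~\ref{ass:p} gives the following bounds on vector-valued $L^p(\rho)$ norms:
\begin{equation}\label{eq:moments}
\|r\|_p\le\kappa\sqrt{L^\star},\qquad\|z\|_p\le\kappa\sqrt{k+1},\qquad\|Uz\|_p\le2\kappa\sqrt{Q(W,b)} .
\end{equation}
For $\phi,\psi\in L^p(\rho)$, let $D_a(\phi,\psi)=|I_a|^{-1}\sum_{j\in I_a}\phi(x_j)\psi(x_j)-\int\phi\psi\,d\rho$. Independent centered variables satisfy $\E|\sum_j\xi_j|^q\le2\sum_j\E|\xi_j|^q$ for $1\le q\le2$ \cite{vBE}. With $q=p/2$ and $|I_a|\ge m/(2n)$, this yields
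\begin{equation}\label{eq:vBE}
\E|D_a(\phi,\psi)|\le\delta\,\|\phi\|_p\|\psi\|_p,\qquad\delta=8(n/m)^{1-2/p}.
\end{equation}

\emph{Step 2: an event that does not depend on $(W,b)$.} Let $\nu_0$ be the joint law of three independent Gaussian white noises, $g$ on $X$ and $\xi,\xi'$ on $\R\oplus Y_0$. We realize them as sequences of standard normal coordinates. Define the random functions
\[
f_0(x)=\frac{\ip g{r(x)}}{\sqrt{L^\star}},\qquad f_1(x)=\frac{\ip\xi{z(x)}}{\sqrt{k+1}},\qquad f_2(x)=\frac{\ip{\xi'}{z(x)}}{\sqrt{k+1}} .
\]
For each $x$ the series converge $\nu_0$-almost surely, and the limits are jointly measurable. If $f(x)$ is, for each $x$, a centered Gaussian variable of variance $\varsigma(x)$, then by Jensen's inequality, Fubini's theorem and $p\le4$,
\begin{equation}\label{eq:gaussp}
\E\|f\|_p^2\le\big(\E\|f\|_p^p\big)^{2/p}\le\sqrt3\,\|\varsigma\|_{p/2}.
\end{equation}
In particular $V=\|f_0\|_p^2+\|f_1\|_p^2+\|f_2\|_p^2$ is finite $\nu_0$-almost surely. Put
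\[
S_a=|D_a(f_0,f_0)|+|D_a(f_0,f_1)|+|D_a(f_0,f_2)|+|D_a(f_1,f_2)|,\qquad\chi_a=1_{\{S_a>2\delta V/\gamma\}} .
\]
For fixed $(g,\xi,\xi')$, inequality \eqref{eq:vBE} gives $\E S_a\le2\delta V$. So the $\chi_a$ are independent with means at most $\gamma$, and $\E\int\exp(\sum_a\chi_a)\,d\nu_0\le e^{2\gamma n}$. With probability at least $1-e^{-\gamma n}$, the integral is at most $e^{3\gamma n}$. Fix a sample for which this holds. The variational formula for the relative entropy gives
\begin{equation}\label{eq:DV}
\sum_a\nu(\chi_a=1)\le\KL(\nu\,\|\,\nu_0)+3\gamma n\qquad\text{for every probability measure }\nu\ll\nu_0 .
\end{equation}

\emph{Step 3: a change of measure.} Fix $(W,b)$, and abbreviate $Q=Q(W,b)$ and $Q_a=Q_a(W,b)$. Let $\nu$ be the law obtained from $\nu_0$ by adding $\sqrt{(k+1)/Q}\,U^*g$ to both $\xi$ and $\xi'$. The shift is almost surely an element of $\R\oplus Y_0$, because $U$ is Hilbert--Schmidt. By the Cameron--Martin formula, applied conditionally on $g$,
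\[
\KL(\nu\,\|\,\nu_0)=(k+1)\|U\|_\HS^2/Q\le k+1 .
\]
The shift adds $\ip g{Uz(x)}/\sqrt Q$ to $f_1(x)$ and to $f_2(x)$. By \eqref{eq:moments} and \eqref{eq:gaussp}, $\E_\nu V\le\sqrt3\,(1+5+5)\kappa^2\le20\kappa^2$. Therefore
\begin{equation}\label{eq:V}
\nu(V>5760\kappa^2)\le1/288 .
\end{equation}
Let $t=\sqrt{L^\star/Q}\le1$ and $Z_a=D_a(tf_0+f_1,tf_0+f_2)$, so that $|Z_a|\le S_a$. Under $\nu$, each of the two arguments equals $\ip g{r(x)+Uz(x)}/\sqrt Q$ plus a centered term, and these two terms are independent of each other and of $g$. Hence
\[
\E_\nu Z_a=(Q_a-Q)/Q .
\]
Moreover, $Z_a$ lies in the $L^2$-closure of the polynomials of degree at most two in Gaussian variables. Hypercontractivity \cite[Chapter 5]{Janson} gives $\E_\nu Z_a^4\le81(\E_\nu Z_a^2)^2$. The Paley--Zygmund inequality for $Z_a^2$ then gives
\begin{equation}\label{eq:PZ}
\nu\big(|Z_a|\ge\tfrac12|\E_\nu Z_a|\big)\ge(3/4)^2/81=1/144 .
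\end{equation}
Suppose that $|Q_a-Q|>\eta_nQ$. The choice of $c_0$ ensures that $\eta_n/2\ge2\delta\cdot5760\kappa^2/\gamma$. By \eqref{eq:V} and \eqref{eq:PZ}, it follows that $\nu(\chi_a=1)\ge1/288$. By \eqref{eq:DV}, the number of such blocks is at most $288(k+1+3\gamma n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Let $n_*=\lceil C_1(k+\tau+\mo)\rceil$. We choose the universal constant $C_1$ so large that $n_*\ge1000(k+1+\mo)$ and $\sum_{n\ge n_*}e^{-\gamma n}\le e^{-\tau}$. With $C=128C_1c_0^2$ we have $\eta_{n_*}^2\le\Gamma/64$, and hence $n_*\le\bar n\le m$.

With probability at least $1-e^{-\tau}$, the conclusion of Lemma~\ref{lem:blocks} holds for all $n_*\le n\le\bar n$. The corruption changes at most $\mo$ blocks, and $288(k+1)+0.09\,n+\mo<n/2$. Thus
\begin{equation}\label{eq:median}
|M_n(W,b)-Q(W,b)|\le\eta_nQ(W,b)\qquad\text{for all }(W,b)\text{ and all }n_*\le n\le\bar n .
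\end{equation}
For any pair $\theta=(h,B)$, the triangle inequality in \eqref{eq:Q} gives
\[
\big|Q_{P_0}^\theta(W,b)^{1/2}-Q(W,b)^{1/2}\big|\le\|I-WA_0\|\big(\|B-\Sx^{1/2}\|_\HS+\|h-\mu\|\big).
\]
By \eqref{eq:opnorm}, $Q_{P_0}^\theta/Q\to1$ uniformly as $\theta\to\theta^\star$. In view of \eqref{eq:median}, some term of the dense sequence passes all the tests $n_*,\dots,\bar n$. Hence $n(\thM)\le n_*$, and $\thM$ passes test $n_*$. With $\eta=\eta_{n_*}\le1/8$, this test and \eqref{eq:median} give
\[
1-4\eta\le\frac{1-\eta}{1+2\eta}\le\frac{Q_{P_0}^{\thM}}Q\le\frac{1+\eta}{1-2\eta}\le1+4\eta .
\]
Theorem~\ref{thm:stab} yields the factor $1/(1-16\eta^2)\le1+22\eta^2\le1+\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and of Corollary~\ref{cor:four}}\label{app:lower}

We begin with a reduction that is used again in Appendix~\ref{app:rates}. Choose $w_1,\dots,w_d\in Y_0$ such that the vectors $A_0^*w_l$ are orthonormal, and identify their span $E$ with $\R^d$. Let $F_0y=(\ip y{w_l})_{l\le d}$. Then $F_0A_0$ is the projection onto $E$, and $F_0\Sigma_0F_0^*\le\sigma_0^2I$ for some $\sigma_0>0$. Hence $(FF_0A_0,\sigma_0^2I)\preceq P_0$ for every $d\times d$ matrix $F$ with $\|F\|\le1$.

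Priors supported in $E$ have $k\le d$. For these priors, projecting the output of a rule onto $E$ does not increase its error. Multiplying signals and data by a common constant changes $\sigma_0$ into any $\sigma>0$ and preserves ratios of errors. We may therefore work in $X=\R^d$ with the problems $(F,\sigma^2I)$, $\|F\|\le1$, for a value of $\sigma$ of our choice. The arguments below bound an average over priors, with weights that do not depend on the rule, so we may also condition on the randomness of the rule.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a random prior.} Let $\Theta$ be a Wishart matrix with $d$ degrees of freedom and identity scale. Given $\Theta$, draw the sample from $N(0,\Theta^{-1})$. Put $M=(I+\sum_jx_jx_j^T)^{1/2}$. Given the sample, $\Theta$ has density proportional to
\[
(\det\Theta)^{(m-1)/2}\exp\big(-\tfrac12\tr(\Theta M^2)\big).
\]
Thus $\Omega=M\Theta M$ is independent of the sample and has the law in the statement. We can realize it as $\Omega=UDU^T$, where $D$ is diagonal with decreasing entries, $U$ is a Haar orthogonal matrix, and $U$, $D$ and the sample are independent.

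\emph{Step 2: a problem and a reflection.} Let $u_0=(1,0,\dots,0,1)^T/\sqrt2$, $u=Uu_0$ and $\Pi=I-uu^T$. Then
\begin{equation}\label{eq:Ku}
\ip{\Omega u}u\,\ip{\Omega^{-1}u}u=K(\Omega).
\end{equation}
Consider the problem $P=(\Pi M^{-1},\sigma^2I)$, which is allowed because $M\ge I$. Replace $U$ by $U(2u_0u_0^T-I)$. This preserves the joint law of $U$, $D$ and the sample, and it changes neither $u$ nor $P$. It changes $\Omega$ into $\Omega'=(2uu^T-I)\Omega(2uu^T-I)$, and $\Theta$ into $\Theta'=M^{-1}\Omega'M^{-1}$.

Let $\mathrm{err}$ and $\mathrm{err}'$ be the errors of the rule in $P$, for the given sample, under the priors $N(0,\Theta^{-1})$ and $N(0,\Theta'^{-1})$. Let $\ell_\sigma$ and $\ell_\sigma'$ be the corresponding optimal errors. By the above symmetry, $\mathrm{err}/\ell_\sigma$ and $\mathrm{err}'/\ell_\sigma'$ have the same law.

\emph{Step 3: one of the two ratios is large.} Condition on $U$, $D$ and the sample, and let $v\sim N(0,\Omega^{-1})$. The vectors
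\[
x=M\big(\Pi v+\ip vu\,u\big),\qquad x'=M\big(\Pi v-\ip vu\,u\big)
\]
are distributed according to the two priors, and they produce the same datum $y=\Pi v+\varepsilon$. Every vector $\hat x$ satisfies $\|\hat x-x\|^2+\|\hat x-x'\|^2\ge\frac12\|x-x'\|^2$. Therefore
\[
\max(\mathrm{err},\mathrm{err}')\ge\|Mu\|^2\ip{\Omega^{-1}u}u .
\]
On the other hand, the conditional variance of $\ip vu$ given $\Pi v$ is $1/\ip{\Omega u}u$. Applying to $\Pi y$ the linear maps that give $\E[x\mid\Pi v]$ and $\E[x'\mid\Pi v]$, we obtain
\[
\limsup_{\sigma\to0}\ \max(\ell_\sigma,\ell_\sigma')\le\|Mu\|^2/\ip{\Omega u}u .
\]
The larger of the two ratios is thus at least $K_\sigma=\|Mu\|^2\ip{\Omega^{-1}u}u/\max(\ell_\sigma,\ell_\sigma')$. This variable does not depend on the rule, and $\liminf_{\sigma\to0}K_\sigma\ge K(\Omega)$ by \eqref{eq:Ku}. Averaging over $\Theta$ and using Step 2, we get, for every $\sigma>0$,
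\[
\sup_{\rho\in\mathcal G_d}\Prob(\Lambda>t)\ge\Prob(\mathrm{err}/\ell_\sigma>t)\ge\tfrac12\,\Prob(K_\sigma>t).
\]
Let $\sigma\to0$ and apply Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
In Theorem~\ref{thm:main}(b) we have $\eta^2\le(1+o(1))d/m$, uniformly over $\mathcal G_d$, and the factor equals $1+4\eta^2/(1-\eta^2)^2$. This gives the upper bound.

For the lower bound, put $n=m+d$. Since $d\to\infty$ and $d/n\to0$, the spectral distribution of $(\Omega-nI)/(2\sqrt{nd})$ converges to the semicircle law on $[-1,1]$ \cite{BY}. Fix $0<c<1$ and let $a=2c\sqrt{d/n}$. With probability tending to one, $\lambda_{\max}\ge n(1+a)$ and $\lambda_{\min}\le n(1-a)$. In that case
\[
K(\Omega)\ge\frac1{1-a^2}>1+4c^2\frac dn .
\]
Since $e^{-\tau}\le e^{-1}<1/2$, Theorem~\ref{thm:lower} shows that eventually $\mathcal E(m,d,\tau)\ge4c^2d/n$. Let $c\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

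\emph{Step 1: the priors.} We use the reduction of Appendix~\ref{app:lower} with $\sigma^2=1/d$. Fix a unit vector $u$, and let $\Pi=I-uu^T$ and $P=(\Pi,\sigma^2I)$. For unit vectors $v\perp u$, define
\[
\rho_v=(1-q)\,N(0,I)+q\,N\big(0,\ q^{-2/p}(I+r(uv^T+vu^T))\big),\qquad qr^2=\frac{d+\tau}{150\,m}.
\]
We take $r=1/2$ if $p<4$. We take $q=1$ if $p=4$, so that $\rho_v$ is then Gaussian. In both cases $q\le1$ and $r\le1/2$. The covariance of $\rho_v$ is $s(I+\beta(uv^T+vu^T))$, where
\[
s=1-q+q^{1-2/p}\in[1,2],\qquad\beta=q^{1-2/p}r/s\le1/2 .
\]
We have $\beta\ge q^{1-2/p}/4$ in the first case and $\beta=r$ in the second. In both,
\begin{equation}\label{eq:beta}
\frac{\beta^2}{25}\ge\frac1{15000}\Big(\frac{d+\tau}m\Big)^{2-4/p}.
\end{equation}
A linear functional $\phi$ of norm one satisfies $\|\phi\|_2^2\ge1/2$ and
\[
\|\phi\|_p\le3^{1/4}\big(1+(3/2)^{p/2}\big)^{1/p}\le3^{1/4}\sqrt{5/2}\le3\|\phi\|_2 .
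\]
Since $\phi$ is centered, $\|c+\phi\|_p\le|c|+3\|\phi\|_2\le4\|c+\phi\|_2$. This is \eqref{eq:LpL2} with $\kappa=4$. By convexity of the relative entropy,
\begin{equation}\label{eq:KL}
\KL(\rho_v^{\otimes m}\,\|\,\rho_{v'}^{\otimes m})\le mq\,\frac{r^2\|v-v'\|^2}{2(1-r^2)}\le3mqr^2=\frac{d+\tau}{50}.
\end{equation}

\emph{Step 2: an accurate rule identifies $v$.} Under every $\rho_v$, the datum has covariance $\Sigma_y=s\Pi+\sigma^2I$. Completing the square gives
\[
Q_P(W,b)-L_P^\star=\|(W-W_v)\Sigma_y^{1/2}\|_\HS^2+\|b\|^2,\qquad W_v=\frac s{s+\sigma^2}\,(\Pi+\beta uv^T).
\]
Moreover $L_P^\star\le Q_P(\Pi,0)\le3$. If $\|v-v'\|\ge1$, then
\[
\|(W_v-W_{v'})\Sigma_y^{1/2}\|_\HS^2\ge\frac{s^2\beta^2}{s+\sigma^2}\ge\frac{\beta^2}2 .
\]
Let $v$ range over a finite $1$-separated set. If $\mathrm{err}_P\le(1+\beta^2/25)L_P^\star$, then the excess error is less than $\beta^2/8$. In that case $v$ is recovered by choosing the nearest $W_v$. By \eqref{eq:beta}, it remains to find a set on which every test has average error probability larger than $e^{-\tau}$.

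\emph{Step 3: testing.} We use three standard bounds from \cite[Chapter 2]{Tsy}. If $d\le10\tau$, take two opposite vectors. By \eqref{eq:KL} and the Bretagnolle--Huber inequality, the average error probability is at least $\frac14e^{-(d+\tau)/50}\ge\frac14e^{-0.22\tau}$. This exceeds $e^{-\tau}$ because $\tau\ge2$.

If $d>10\tau$, then $d\ge21$. The Varshamov--Gilbert bound provides at least $e^{(d-1)/8}$ vectors in $\{\pm(d-1)^{-1/2}\}^{d-1}$ at mutual distance at least one. By \eqref{eq:KL} and Fano's inequality, the average error probability is at least
\[
1-\frac{0.022\,d+\log2}{(d-1)/8}\ge\frac12>e^{-\tau}.
\]
This completes the proof. \qed

\end{document}
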